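# The Exact Approximation Ratio of Decoupling for Multiple Sequences Under Observation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ independent sequences, each consisting of $n$ nonnegative i.i.d. random variables with a known distribution and a finite mean. Only $K<M$ sequences can be observed at each instant, and one observed element may be picked irrevocably from each sequence. Tsopelakos and Milenkovic proposed to decouple this problem: divide the observations in advance so as to maximize the sum of the expected maxima, and then stop each sequence separately. They stated that this earns $0.745$ of the optimal expected reward. We show that the statement fails already for two sequences, and we determine the correct constant. If each sequence is stopped optimally, then for every $K$ the worst-case ratio over $M$, $n$ and the distributions is exactly a constant $\Gamma$, defined by a family of Kertz-type integral inequalities. We prove that $0.61\le\Gamma<0.616$, so the method falls strictly short of the guarantee $1-1/e$ of the best fixed allocation. We also show that a policy which revises its observation schedule only once cannot guarantee $0.736$.

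## I. Introduction

A decision maker who follows several streams of offers with limited attention must decide which streams to watch and when to accept an offer from each. The two decisions interact, because an acceptance releases capacity for the other streams. A schedule fixed in advance removes this interaction, and it is natural to ask how much reward is lost.

For a single i.i.d. sequence, optimal stopping earns at least $0.745$ of the expected maximum, and this Prophet Inequality is tight [2]–[4]. Tsopelakos and Milenkovic [1] used it to design a *decoupling approach* for $M$ sequences that are observed $K$ at a time. Each sequence receives a fixed number of observations, chosen to maximize the sum of the expected maxima. It is then stopped by dynamic programming (Single-DP) or by the thresholds of [4] (PI-thresholding). Theorem 3.1 of [1] states that the result is at least $0.745$ of the joint optimum.

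The last step of that proof, inequality (16) of [1], treats the random observation counts of an adaptive policy as if they were deterministic. The difference between the two is an adaptivity gap. Asadpour and Nazerzadeh [5] proved that this gap is $e/(e-1)$ for stochastic submodular maximization, and related gaps are studied in [7], [8]. Their theorem, combined with the Prophet Inequality, gives decoupling a guarantee of about $0.47$. Their coverage example, read as a family of Bernoulli sequences, limits it to $1-1/e\approx0.632$. To our knowledge, these are the best bounds that follow from earlier work.

We close this gap, and neither endpoint is the answer. With Single-DP, the worst-case ratio is exactly the constant $\Gamma\in[0.61,0.616)$ defined in Section II. The guarantee holds for all finite $M,K,n$, and it is approached for every $K$ as $M$ and $n$ grow. Since Single-DP is optimal for a given allocation, our examples also limit PI-thresholding.

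The loss beyond $1-1/e$ comes from the allocation criterion. The expected maximum credits a sequence with a rare large prize whenever the prize appears, whereas a stopping rule may already have stopped. The criterion therefore gives too many observations to some sequences and too few to others. The worst instances combine the two kinds.

Our analysis uses conjugate duality, introduced into this subject by Kertz [3], and a continuous-time limit as in Allaart [9]. Lemma 3.2 is a dual certificate of the kind developed by Jiang, Ma and Zhang [10]. The main new ingredient is a pair of inequalities that compare the stopping value, the ex-ante value, and the *increment* of the expected maximum, with no discretization error.

Section II gives the model and defines $\Gamma$. Section III proves the guarantee, and Section IV constructs matching instances. Section V treats other allocation rules and revised schedules. Section VI proves that $\Gamma\ge0.61$.

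## II. Problem Formulation

Let $X_i=\{X_i(m):m\in[n]\}$, $i\in[M]$, be independent sequences of nonnegative i.i.d. variables with finite means, not all zero, and let $1\le K<M$. At each instant, a policy selects $K$ sequences on the basis of past observations, possibly at random, and sees their current elements. It may pick at most one element from each sequence, at the instant when that element is observed. A sequence with no pick contributes zero, and observing a sequence that has already stopped is permitted. We write $\mathrm{OPT}$ for the optimal expected sum of the picks.

For one sequence with tail function $u(x)=\mathsf P(X>x)$, the optimal stopping value of $k$ observations satisfies
$$V(0)=0,\qquad V(k+1)=V(k)+\int_{V(k)}^\infty u(x)\,dx. \tag{1}$$
Let $H(k)$ be the expected maximum of $k$ observations, with $H(0)=0$, and put
$$\Delta(k):=H(k+1)-H(k)=\int_0^\infty u(1-u)^k\,dx,\qquad R(t):=\int_0^\infty\min\{1,tu\}\,dx .$$
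For $t\ge1$, the *ex-ante value* $R(t)$ is the mean of $X$ conditioned on its top $1/t$ quantile, with ties broken at random. A subscript $i$ refers to sequence $i$.

An *allocation* is a vector $(n_1,\dots,n_M)\in\{0,\dots,n\}^M$ with sum $Kn$. It can be scheduled by filling $K$ rows of $n$ instants, one sequence after another. The decoupling approach selects an allocation that maximizes
$$\sum_{i=1}^M H_i(n_i), \tag{2}$$
and with Single-DP it earns $\mathrm{DEC}:=\sum_iV_i(n_i)$. All our results hold for every choice among tied maximizers.

We now define the constant. For $\alpha\in[1/2,1-1/e)$, $\beta\in[0,1]$ and $\theta>0$, let
$$G(z):=\alpha\min\{1,\theta z\}+\beta(1-\theta)ze^{-z},\qquad z\ge0,$$
and
$$G^*(c):=\sup_{z\ge0}\{G(z)-cz\},\qquad \bar c:=\sup_{z>0}\frac{G(z)}z,\qquad I(G):=\int_0^{\bar c}\frac{dc}{1-G^*(c)} .$$
On $[0,\infty)$ the function $G^*$ is continuous and convex, satisfies $0\le G^*\le\alpha+1/e<1$, and is positive exactly on $[0,\bar c)$. We call $(\alpha,\beta)$ *admissible* if $I(G)\le1$ for every $\theta>0$, and set
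$$\Gamma:=\sup\{\alpha:\ (\alpha,\beta)\text{ is admissible for some }\beta\}. \tag{3}$$
Section VI shows directly that $(0.61,0.75)$ is admissible. For comparison, applying the same functional to $\alpha(1-e^{-z})$ turns $I=1$ into Kertz's equation for $0.745$.

*Remark:* One may also read [1] as requiring $n_i\ge1$, or as allowing an unobserved element to be picked. Our guarantees are proved for the model above. Our examples apply under these readings as well, since their means tend to zero while their rewards do not.

## III. The Guarantee of the Decoupling Approach

We start with the standard ex-ante bound.

**Lemma 3.1.** For every policy there are $t_i\in[0,n]$ with $\sum_it_i=Kn$ such that its expected reward is at most $\sum_iR_i(t_i)$.

*Proof:* Let $t_i$ be the expected number of observations of sequence $i$. The decision to observe $X_i(m)$ is independent of $X_i(m)$, so the expected number of observed elements above $x$ is $t_iu_i(x)$. The pick therefore exceeds $x$ with probability at most $\min\{1,t_iu_i(x)\}$. Integrate over $x$. ∎

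The next two lemmas convert the condition $I(G)\le1$ into bounds on $V(k)$.

**Lemma 3.2.** Let $k\ge1$, and let $g$ be continuous on $[0,1]$ with $g(u)=O(u)$. Suppose that $c_0=0,c_1,\dots,c_k$ satisfy, for all $u\in[0,1]$ and $j\in[k]$,
$$g(u)\le c_ku,\qquad c_j(1-u)-c_{j-1}\le1-g(u). \tag{4}$$
Then $\int_0^\infty g(u(x))\,dx\le V(k)$.

*Proof:* Put $D_j=V(j+1)-V(j)=\int_{V(j)}^\infty u$. Use the second inequality of (4) on $[V(j-1),V(j)]$ and the first on $[V(k),\infty)$. The integral is at most
$$\sum_{j=1}^k\big[(1+c_{j-1}-c_j)D_{j-1}+c_j(D_{j-1}-D_j)\big]+c_kD_k=\sum_{j=1}^kD_{j-1}=V(k).\qquad∎$$

For $u\in(0,1)$ we write $\mu:=-\ln(1-u)$. The ratio $u/\mu$ is decreasing and at most $1$. Comparing power series gives $\mu\ge2u/(2-u)$, that is,
$$1/u-1/\mu\ge1/2. \tag{5}$$

**Lemma 3.3.** If $I(G)\le1$ and $k\ge1$, there are $0=c_0\le\dots\le c_k=k\bar c$ such that
$$c_j(1-u)-c_{j-1}\le\frac u\mu\big(1-G(k\mu)\big),\qquad u\in(0,1),\ j\in[k]. \tag{6}$$

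*Proof:* Let $\gamma:[0,1]\to[0,\bar c]$ be the inverse of $c\mapsto I(G)^{-1}\int_0^c(1-G^*)^{-1}$. For every $z>0$,
$$\gamma'=I(G)\big(1-G^*(\gamma)\big)\le1-G(z)+z\gamma .$$
Integrating with the factor $e^{-zs}$ gives
$$\gamma(j/k)\,e^{-z/k}-\gamma((j-1)/k)\le(1-G(z))\,\frac{1-e^{-z/k}}z .$$
Take $z=k\mu$ and $c_j=k\gamma(j/k)$. ∎

**Lemma 3.4.** Let $(\alpha,\beta)$ be admissible. For every distribution,
$$V(k)\ge\alpha R(t)+\beta(k-t)\Delta(k-1),\qquad k\ge1,\ 0\le t\le k, \tag{7}$$
$$V(k)\ge\alpha R(t)-\beta(t-k)\Delta(k),\qquad t>k\ge0. \tag{8}$$

*Proof of (7):* If $k=1$, then $V(1)=\Delta(0)=\mathsf EX$ and $R(t)=t\,\mathsf EX$, so the claim is immediate. Let $k\ge2$. By continuity we may assume $t>0$. Put
$$g(u)=\alpha\min\{1,tu\}+\beta(k-t)u(1-u)^{k-1},$$
and apply Lemma 3.3 with $\theta=t/k$. Then $c_k=\alpha t+\beta(k-t)$, so $g(u)\le c_ku$. By Lemma 3.2, it remains to show that $(1-G(k\mu))/\mu\le(1-g(u))/u$ on $(0,1)$.

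Write $\delta=1/u-1/\mu$ and $\rho=(1/u-t)^+$. Since $\min\{1/u,t\}-\min\{1/\mu,t\}=(\delta-\rho)^+$, the required inequality is
$$\beta(k-t)u(1-u)^{k-1}\le\delta-\alpha(\delta-\rho)^+=\min\{\delta,\ (1-\alpha)\delta+\alpha\rho\}. \tag{9}$$
By (5) and the range of $\alpha$, the right side is at least $\min\{\frac12,\frac1{2e}+\frac\rho2\}$.

The left side is at most $ku(1-u)^{k-1}\le(1-1/k)^{k-1}\le\frac12$. Since $k-t\le k-1/u+\rho$, it is also at most
$$(ku-1)(1-u)^{k-1}+\frac\rho4\le\Big(1-\frac1k\Big)^{2k-1}+\frac\rho4\le e^{-2}+\frac\rho4 .$$
Here the first term is maximized at $u=(2k-1)/k^2$, and the last step is (5) at $u=1/k$. As $e^{-2}<1/(2e)$, this proves (9).

*Proof of (8):* For $\theta\ge1$ we have
$$I(G)\ge\bar c\ge\theta\,G(1/\theta)\ge\theta(\alpha-\beta). \tag{10}$$
Admissibility therefore forces $\beta\ge\alpha$. Since $R(t)\le t\Delta(0)$, this settles $k=0$.

Let $k\ge1$ and $g(u)=\alpha\min\{1,tu\}-\beta(t-k)u(1-u)^k$. The ratio $g(u)/u$ is nondecreasing on $(0,1/t]$, so it attains its maximum $c^\circ\ge g(1)=\alpha$ at some $u_0\ge1/t$. If $u_0=1$, then $\int g(u(x))\,dx\le\alpha\mathsf EX\le V(k)$.

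Otherwise put $\mu_0=-\ln(1-u_0)$ and $\eta=\mu_0/u_0\ge1$, and apply Lemma 3.3 with $\theta=1/(k\mu_0)$. For $u_0\le u<1$ we have $\eta u/\mu\le1$, and hence
$$\eta\frac u\mu\big(1-G(k\mu)\big)=(1-\alpha)\frac{\eta u}\mu+\beta\Big(\frac1{u_0}-\eta k\Big)u(1-u)^k\le1-g(u). \tag{11}$$
At $u=u_0$ this says $G(k\mu_0)\ge g(u_0)$. It follows that $\eta c_k\ge G(k\mu_0)/u_0\ge c^\circ$.

We check that $c'_j=\min\{\eta c_j,c^\circ\}$ satisfies (4). The first inequality holds because $c_k'=c^\circ$. The second can be written as
$$g(u)-c_j'u\le1+c_{j-1}'-c_j' . \tag{12}$$
If $c'_{j-1}=c^\circ$, then $c'_j=c^\circ$ and (12) is clear. Otherwise $c'_{j-1}=\eta c_{j-1}$, and (6) and (11) give (12) on $[u_0,1]$. For $u<u_0$, the left side of (12) is at most $(c^\circ-c_j')u\le(c^\circ-c_j')u_0$, which is its value at $u_0$. Lemma 3.2 now gives (8). ∎

**Theorem 3.5.** For all $M,K,n$ and all distributions with finite means, $\mathrm{DEC}\ge\Gamma\cdot\mathrm{OPT}$.

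*Proof:* Let $(n_i)$ maximize (2), and put $\lambda=\max\{\Delta_i(n_i):n_i<n\}$. Each $\Delta_i$ is nonincreasing, and moving one observation between two sequences cannot increase (2). Therefore $\Delta_j(n_j-1)\ge\lambda$ whenever $n_j\ge1$.

Fix a policy, its numbers $t_i$ from Lemma 3.1, and an admissible pair $(\alpha,\beta)$. We claim that
$$V_i(n_i)\ge\alpha R_i(t_i)+\beta\lambda(n_i-t_i),\qquad i\in[M].$$
If $t_i>n_i$, then $n_i<n$ and (8) applies. If $t_i\le n_i$, then either (7) applies or $t_i=n_i=0$. When we sum over $i$, the last terms cancel, because $\sum_in_i=\sum_it_i$. Lemma 3.1 and (3) complete the proof. ∎

## IV. Worst-Case Instances

A *profile* is a nonzero, nonincreasing, right-continuous function $z:[0,\infty)\to[0,\infty)$ with finitely many values and bounded support. For a large integer $k$, we use $z/k$ as a tail function. Define
$$p(s)=\int_0^\infty ze^{-sz}dx,\qquad r(\theta)=\int_0^\infty\min\{1,\theta z\}\,dx,\qquad v=y(1),$$
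where $y(0)=0$ and $y'(s)=\int_{y(s)}^\infty z(x)\,dx$.

Recursion (1) is Euler's method with step $1/k$ for this Lipschitz equation. Hence $V(j)\to v$ when $k\to\infty$ and $j/k\to1$. Also, $k\Delta(j)\to p(s)$ when $j/k\to s$, the function $p$ is strictly decreasing, and $R(\theta k)=r(\theta)$. Rescaling the rewards multiplies $p,r,v$ by the same factor.

Our explicit examples use the profile $z_{q,a}$, equal to $q$ on $[0,1)$, to a small $\varepsilon$ on $[1,1+a/\varepsilon)$, and to zero afterwards. It describes a common prize of size $1$ together with a rare large prize. We have $r(1/q)=1+a/q$. As $\varepsilon\to0$, $p(1)$ tends to $qe^{-q}+a$, and the equation for $y$ becomes $y'=q(1-y)^++a$.

### A. An example with two sequences

**Theorem 4.1.** There are instances with $M=2$ and $K=1$ for which $\mathrm{DEC}<0.732\cdot\mathrm{OPT}$.

*Proof:* Let $n=k$. Give the first sequence the profile $z_{1.4,\,0.45}$, and the second the profile equal to $\varepsilon$ on $[0,0.79/\varepsilon)$. We let $k\to\infty$ and then $\varepsilon\to0$.

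We have $k\Delta_1(n-1)\to1.4e^{-1.4}+0.45>0.795$, whereas $k\Delta_2(0)=0.79$. Thus (2) assigns every observation to the first sequence, and
$$\mathrm{DEC}\to\frac{1.85}{1.4}(1-e^{-1.4})=0.99556\ldots$$
An adaptive policy earns the same limit by picking the first positive element of the first sequence. It then does the same on the second sequence in the remaining time, which adds
$$0.79\Big(1-\frac{1-e^{-1.4}}{1.4}\Big)=0.36486\ldots$$
The resulting ratio is below $0.7319$. ∎

### B. Instances with many sequences

**Lemma 4.2.** Let $z_1,\dots,z_J$ be profiles with $p_i(1)=1$, and let $\theta_i>0$ satisfy $\sum_i\theta_i\le J$. Fix $K$, and let $B>K$ be a multiple of $K$. Take $B$ sequences with each tail $z_i/k$, so that $M=BJ$, and put $n=Mk/K$. Then
$$\lim_{k\to\infty}\mathrm{DEC}=B\sum_iv_i,\qquad \liminf_{k\to\infty}\mathrm{OPT}\ge(1-o(1))\,B\sum_ir_i(\theta_i),$$
where $o(1)$ refers to $B\to\infty$.

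*Proof:* Consider maximizers of (2) along a subsequence on which all the ratios $n_i/k$ converge, say to $s_i$. These limits average to $1$. If they are not all equal to $1$, there are sequences $i,j$ with $s_i>1>s_j$. For large $k$ we have $n_j<n$, so optimality gives $\Delta_j(n_j)\le\Delta_i(n_i-1)$. This contradicts $p_j(s_j)>1>p_i(s_i)$. Thus every $n_i/k$ tends to $1$, which proves the first claim.

For the second, divide the sequences into $K$ groups, each receiving one observation per instant. A group consists of $B/K$ blocks, and a block contains one sequence of each profile. Process each group sequence by sequence, observing a sequence of profile $i$ until an element falls in its top $1/(\theta_ik)$ quantile.

Without a deadline, the pick has mean $r_i(\theta_i)$. It is independent of the time taken, which is geometric with mean $\theta_ik$. For fixed $\xi\in(0,1)$, the duration of the first $\lfloor(1-\xi)B/K\rfloor$ blocks has mean at most $(1-\xi)n$ and variance at most $(B/K)k^2\sum_i\theta_i^2$. By Chebyshev's inequality, these blocks finish by time $n$ with probability $1-O(1/(\xi^2B))$, uniformly in $k$. Let $B\to\infty$ and then $\xi\to0$. ∎

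**Corollary 4.3.** $\Gamma<0.616$.

*Proof:* Take seven copies of $z_{7/5,\,3/5}$ with $\theta=5/7$, and four copies of $z_{2/3,\,0}$ with $\theta=3/2$. Then $\sum_i\theta_i=11=J$. As $\varepsilon\to0$, the relevant quantities are as follows.

| Profile | $v$ | $p(1)$ | $r(\theta)$ | $v/p(1)$ | $r(\theta)/p(1)$ |
|---|---|---|---|---|---|
| $z_{7/5,\,3/5}$ | $1+\frac35\big(1-\frac57\ln\frac{10}3\big)$ | $\frac75e^{-7/5}+\frac35$ | $\frac{10}7$ | $<1.1469$ | $>1.5113$ |
| $z_{2/3,\,0}$ | $1-e^{-2/3}$ | $\frac23e^{-2/3}$ | $1$ | $<1.4217$ | $>2.9216$ |

Fix a small $\varepsilon$ and rescale each profile so that $p(1)=1$. Theorem 3.5 and Lemma 4.2 give
$$\Gamma\le\frac{7(1.1469)+4(1.4217)}{7(1.5113)+4(2.9216)}<0.616.\qquad∎$$

### C. The constant cannot be improved

**Lemma 4.4.** If $I(G)>1$, there is a profile with
$$v<\alpha r(\theta)+\beta(1-\theta)p(1). \tag{13}$$

*Proof:* For a finite set $Z\subset(0,\infty)$, let $\ell(c)=\max_{z\in Z}\{G(z)-cz\}$. As $Z$ increases to the positive rationals, $\ell$ increases to $G^*$ on $[0,\bar c)$. By monotone convergence, we can choose $Z$ so that $\ell$ has a zero $c^\circ>0$ and
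$$S:=\int_0^{c^\circ}\frac{dc}{1-\ell(c)}>1 .$$
Let $\gamma'=1-\ell(\gamma)$ and $\gamma(0)=0$, so that $\gamma(S)=c^\circ$. For $s\le S$, let $\zeta(s)$ be the smallest maximizer in $\ell(\gamma(s))$, and keep $\zeta$ constant after $S$. This is a positive nonincreasing step function.

Put $w(s)=\exp(-\int_0^s\zeta)$ and $y(s)=\int_0^sw$. Define a profile by $z(y(s))=\zeta(s)$, with $z=0$ on $[y(\infty),\infty)$. Then
$$\int_{y(s)}^\infty z\,dx=\int_s^\infty\zeta w=w(s)=y'(s),$$
so $v=y(1)$.

On $[0,S]$ we have $G(\zeta)=1-\gamma'+\gamma\zeta$, that is, $G(\zeta)w=w-(\gamma w)'$ almost everywhere. After $S$ we have $G(\zeta)=c^\circ\zeta$. The right side of (13) therefore equals
$$\int_0^\infty G(z(x))\,dx=\int_0^\infty G(\zeta)w\,ds=y(S)-c^\circ w(S)+c^\circ w(S)>y(1).\qquad∎$$

**Theorem 4.5.** For every $K\ge1$, the infimum of $\mathrm{DEC}/\mathrm{OPT}$ over $M>K$, $n$ and the distributions equals $\Gamma$. It is approached by instances that use only two distributions, both finitely supported.

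*Proof:* Theorem 3.5 gives one direction. For the other, fix $\alpha\in(\Gamma,1-1/e)$, which is possible by Corollary 4.3. Let $\mathcal B^-$ be the set of $\beta\in[0,1]$ for which (13) holds for some profile and some $\theta<1$. Define $\mathcal B^+$ in the same way with $\theta>1$. Both sets are open in $[0,1]$.

The two sets cover $[0,1]$. Indeed, no pair $(\alpha,\beta)$ is admissible, so Lemma 4.4 applies for some $\theta$. If $\theta=1$, the strict inequality (13) survives a small change of $\theta$.

Both sets are nonempty. Inequality (10) and Lemma 4.4 give $0\in\mathcal B^+$. For $\beta=1$ and $\theta<1$, we have $G(z)\ge(1-\theta)ze^{-z}$, and $I$ is monotone in its argument. As $\theta\downarrow0$, $I((1-\theta)ze^{-z})$ increases to $I(ze^{-z})$. This limit exceeds $1$, since its integrand exceeds $1$ on $[0,1)$. Thus $1\in\mathcal B^-$.

As $[0,1]$ is connected, some $\beta$ lies in both sets. Take the two corresponding profiles, with $\theta^-<1<\theta^+$, and rescale them so that $p^\pm(1)=1$. Choose $\omega\in(0,1)$ with $\omega\theta^-+(1-\omega)\theta^+=1$. Averaging (13) cancels the terms in $\beta$ and leaves
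$$\omega v^-+(1-\omega)v^+<\alpha\big[\omega r^-(\theta^-)+(1-\omega)r^+(\theta^+)\big].$$
Increase $\omega$ slightly to a rational number. The inequality persists, and the weighted mean of $\theta^\pm$ stays at most $1$. Lemma 4.2, applied to copies of the two profiles in these proportions, yields instances with $\mathrm{DEC}<\alpha\cdot\mathrm{OPT}$. ∎

## V. Other Allocation Rules

We next ask whether a better criterion, or a revised schedule, restores the value $0.745$. The first statement follows from the known single-threshold bound against the ex-ante value [6]. We include it for comparison with $\Gamma$.

**Proposition 5.1.** An allocation that maximizes $\sum_iV_i(n_i)$ earns at least $(1-1/e)\,\mathrm{OPT}$.

*Proof:* Interpolate $V$ linearly between the integers. For $t\le1$ we have $V(t)=R(t)$. For $t=j+f\ge1$ with $j=\lfloor t\rfloor$, accepting the top $1/t$ quantile gives
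$$V(t)\ge\big[1-(1-1/t)^j(1-f/t)\big]R(t)\ge(1-1/e)R(t).$$
By (1), each $V_i$ is concave. Hence the maximum of $\sum_iV_i(t_i)$ over real allocations is attained at an integer one, obtained by taking the $Kn$ largest increments. Apply Lemma 3.1. ∎

A *$d$-stage policy* divides time into at most $d$ consecutive stages. At the start of each stage, it uses the past to fix the length of the stage and all its observations. Its picks are unrestricted. Decoupling has $d=1$.

**Theorem 5.2.** Fix $K$ and $d$. The fraction of $\mathrm{OPT}$ that $d$-stage policies can guarantee over all $M$, $n$ and distributions is at most $1-1/e$ for $d=1$, less than $0.736$ for $d=2$, and at most $1-2/(\sqrt d+\sqrt2)^2$ for every $d$.

*Proof:* Take Bernoulli$(1/k)$ sequences with $Kn=Mk$, as in the example of [5] for $d=1$. After rescaling, Lemma 4.2 with $J=\theta_1=1$ gives $\mathrm{OPT}\ge(1-o(1))M$.

Let $W_j$ be the number of observations in stage $j$, and let $Y_j$ be the number of sequences that have shown no $1$ by its end. Put $\mu=-\ln(1-1/k)$. Convexity of the exponential gives
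$$\mathsf E[Y_j\mid\text{past}]\ge Y_{j-1}\exp(-\mu W_j/Y_{j-1}).$$
The right side, taken to be zero when $Y_{j-1}=0$, is jointly convex in $(Y_{j-1},W_j)$. By Jensen's inequality, the nonincreasing numbers $x_j=\mathsf EY_j/M$ satisfy $x_0=1$ and
$$\sum_{j=1}^dx_{j-1}\ln\frac{x_{j-1}}{x_j}\le k\mu. \tag{14}$$
The expected reward is at most $M(1-x_d)$. We now let $k\to\infty$, so that $k\mu\to1$.

For $d=1$, (14) gives $x_1\ge1/e$. For $d=2$, writing $x_1=e^{-s}$ gives $\ln(1/x_2)\le s+(1-s)e^s$. The right side is largest when $se^s=1$, where it is below $1.3304$. Thus $1-x_2<0.7357$.

For general $d$, the bound $-\ln b\ge(1-b)+(1-b)^2/2$ at $b=\sqrt{x'/x}\le1$ gives
$$x\ln(x/x')\ge x-x'+2(\sqrt x-\sqrt{x'})^2 .$$
Then (14) and the Cauchy–Schwarz inequality give $x_d\ge2(1-\sqrt{x_d})^2/d$. This is equivalent to $x_d\ge2/(\sqrt d+\sqrt2)^2$. ∎

## VI. Computation of the Constant

**Theorem 6.1.** The pair $(\alpha,\beta)=(0.61,0.75)$ is admissible. Hence $0.61\le\Gamma<0.616$.

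*Proof:* The upper bound is Corollary 4.3. For admissibility, write $q=1/\theta$.

**Case $\theta\le1$.** Put $b=\beta(1-\theta)$, so that $\bar c=\alpha\theta+b$. The function $G$ is nonincreasing after $q$. For $0<c<\bar c$, the supremum defining $G^*(c)$ is therefore attained at $q$ or at a stationary point $z\le2$. At such a point,
$$c=\alpha\theta+b(1-z)e^{-z},\qquad G^*(c)=bz^2e^{-z}.$$
Let $\varphi(y)=y/(1-y)$ and $\Phi(y)=\int_0^y\varphi=-y-\ln(1-y)$. We have $I(G)=\bar c+\int_0^{\bar c}\varphi(G^*)$. Bounding the contributions of the two kinds of maximizer separately gives
$$I(G)\le\alpha\theta+b+\theta\Phi(\alpha+\delta)+\frac{b^2}{1-4be^{-2}}\int_0^2(2-z)z^2e^{-2z}dz, \tag{15}$$
where $\delta=\beta(q-1)e^{-q}\le\beta e^{-2}$. The last integral equals $(1+19e^{-4})/8<0.1685$.

Suppose first that $\theta\le1/2$. Since $\Phi(\alpha+\beta e^{-2})<0.532$, (15) gives
$$I(G)\le1.142\,\theta+0.75(1-\theta)+0.16(1-\theta)^2 .$$
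This convex function equals $0.91$ at $0$ and $0.986$ at $1/2$, so $I(G)<1$.

Now let $1/2\le\theta\le1$ and $x=q-1\in[0,1]$. Since $\Phi''$ is increasing, so is $[\Phi(\alpha+\delta)-\Phi(\alpha)-\varphi(\alpha)\delta]/\delta^2$. Its value at $\delta=\beta e^{-2}$ is $3.998\ldots<4$. Using $\Phi(\alpha)<0.3317$ and $b\le3/8$ in (15), we obtain
$$q\,(I(G)-1)\le f(x)-\frac x4-0.0583,$$
where
$$f(x)=0.432\,xe^{-x}+0.305\,x^2e^{-2x}+\frac{0.12\,x^2}{1+x}.$$
The function $f$ is concave on $[0,1]$, because
$$e^xf''(x)\le0.432(x-2)+0.61(1-x)+0.24<0 .$$
Moreover, $f(1/2)<0.1791$ and $0.25<f'(1/2)<0.254$. The tangent at $1/2$ gives $f(x)-x/4<0.0561$, so $I(G)<1$.

**Case $\theta>1$.** We first show that
$$qe^{-q}-ze^{-z}\le0.15\,q\,(z-q),\qquad z\ge q. \tag{16}$$
With $s=z-q$, this reads $1-e^{-s}-se^{-s}/q\le0.15\,se^q$. The tangent to $e^q$ at $\ln(5/3)$ gives $0.15e^q\ge q/4+0.122$. Also $q/4+e^{-s}/q\ge e^{-s/2}$. It therefore suffices to prove
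$$F(s):=1-e^{-s}-se^{-s/2}\le0.122\,s .$$

Since $F''(s)=e^{-s/2}(1-s/4-e^{-s/2})$, there is $s_0<4$ such that $F$ is convex before $s_0$ and concave afterwards. On $[s_0,8.2]$, the tangent at $5$ gives $F(s)\le0.13s-0.066\le0.122s$. Convexity and $F(0)=0$ extend the bound to $[0,s_0]$, and $F\le1$ covers $s\ge8.2$. This proves (16).

Put $w=\beta(1-q)e^{-q}$, $y=G(q)=\alpha-w$ and $c_1=0.1125(1-q)$. By (16), $G(z)\le y+c_1(z-q)$ for $z\ge q$. Since $G$ is convex on $[0,q]$,
$$G^*(c)=(y-cq)^+,\qquad c\ge c_1 .$$
We also have $G^*\le G^*(0)=\alpha$. If $y\le c_1q$, it follows that $I(G)\le c_1/0.39<1$.

Otherwise $\bar c=y/q$, and convexity gives $G^*(c)\le y-cq+w(1-c/c_1)$ on $[0,c_1]$. Therefore
$$I(G)\le\int_0^{y/q}\frac{dc}{1-y+cq}+\frac{c_1w}{2(1-\alpha)(1-y)}\le1-\frac{\ln A}q+\frac{0.109(1-q)^2}A,$$
where $A=(1-y)e^q=0.39e^q+0.75(1-q)$. As $A\ln A\ge A-1$, it suffices to show that
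$$h(q):=A-1-0.109\,q(1-q)^2\ge0\qquad\text{on }[0,1].$$
We have $h(0.6)>0.00016$ and $|h'(0.6)|<0.0045$. Throughout $[0,1]$,
$$h''(q)\ge0.39(1+q)-0.109(6q-4)>0.56 .$$
Taylor's theorem gives $h(q)>0.00016-0.0045^2/1.12>0$. ∎
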